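# A Lavrentiev Gap in Stochastic Differential Teams without Perfect Recall, and Its Critical Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Girsanov's transformation applies to decentralized strategies of finite energy, whereas the minimum principle for teams with noiseless feedback is established for compact action sets. We ask when the first problem is the limit of the second. We assume a bounded, Lipschitz, invertible diffusion coefficient, a Girsanov kernel that grows at most linearly in the control, uniformly in the state, and a pay-off of quadratic growth.

With perfect recall, bounded strategies lose nothing. Without it, they still approximate every strategy with a finite fourth moment.

The exponent four is sharp. For each $2\le p<4$ we construct a two-station team with additive Brownian noise, a smooth saturating drift, smooth memoryless sensors, and running cost $|u|^2$ plus a bounded smooth function. A strategy with finite $p$th moment has cost at most a constant, while every bounded strategy costs at least an arbitrarily prescribed amount. For $p<3$, each station observes just its own state coordinate. In these examples the value process of every nearly optimal strategy fails to be integrable under the reference measure.

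## I. Introduction

Consider $N$ control stations which act on the system
$$dx(t)=f(t,x(t),u(t))\,dt+\sigma(t,x(t))\,dW^u(t),\qquad u=(u^1,\dots,u^N),\tag{1}$$
use different noiseless observations of its state, and minimize the common pay-off
$$J(u)=\mathbb E^u\Big\{\int_0^T\ell(t,x(t),u(t))\,dt+\varphi(x(T))\Big\}.\tag{2}$$

Charalambous [1] studies this problem under a reference measure for which the observations do not depend on the decisions. The construction is a continuous-time counterpart of Witsenhausen's static reduction [2]. Three information structures are treated: perfect recall, perfect recall with delayed sharing, and memoryless feedback of a local state.

The results of [1] concern two different classes of strategies.

1. The equivalence theorem [1, Theorem 1] covers all strategies of finite energy, $\mathbb E^u\int_0^T|u|^2dt<\infty$.
2. The optimality conditions [1, Theorems 3 and 4] require bounded action sets. Under the reference measure, they place the adjoint process in $L^2$.

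The natural way to extend the second result to the first class is to solve the problem on larger and larger action sets. In this paper we determine how far this can succeed. Let $V_p$ be the infimum of $J$ over strategies with a finite $p$th moment, and let $V_\infty$ be the infimum over bounded strategies. Under the growth conditions in Assumptions 1 below, we prove the following.

1. If all stations have perfect recall, then $V_2=V_\infty$ (Theorem 1).
2. With or without recall, $V_4=V_\infty$ (Theorem 2).
3. For each $2\le p<4$ there are smooth teams with memoryless sensors for which $V_\infty/V_p$ is arbitrarily large. For $p<3$ they belong to the local state feedback class of [1, Definition 1] (Theorem 3).
4. In these teams, the value process of a nearly optimal strategy is not even in $L^1$ under the reference measure (Corollary 1).

The failure of regular competitors to approach an infimum is known as the Lavrentiev phenomenon [3]–[5]. Sharp exponents for it are known for variational integrals with nonstandard growth [6], and its absence has been studied for deterministic control-affine problems [7]. Heinricher and Mizel [8] gave a stochastic problem whose values over singular and absolutely continuous controls differ.

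For static teams, Saldi, Yüksel and Linder [9, Lemma 2] prove, under regularity and integrability conditions, that strategies with compact range are nearly optimal. The approximation theory for decentralized and partially observed diffusions in [10], [11] works with compact action sets.

We know of no earlier gap that is caused by the information structure. In our example the noise is nondegenerate, the running cost is uniformly convex with quadratic growth, and the gap disappears when the stations are given memory. The regress toward $t=0$ in the proof is similar in spirit to the endpoint obstruction in Manià's example [4]. The tools are classical: localization, the Hellinger distance, Bessel processes [12], and lower bounds by change of measure.

The paper proceeds as follows. Section II formulates the problem and proves the two approximation theorems. Section III constructs the gap. Section IV lists what remains open, and the Appendix proves a crossing estimate for a scalar diffusion.

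## II. Team Problems with Bounded and Finite-Energy Strategies

The action space of station $i$ is $\mathbb R^{d_i}$, and all coefficients are Borel measurable.

**Assumptions 1 (Main assumptions).** There is $K>0$ such that the following hold.

**(A1)** $\sigma(t,x)$ is invertible, bounded, and Lipschitz in $x$ uniformly in $t$. Moreover, $\mathbb E|x(0)|^2<\infty$.

**(A2)** $|\sigma^{-1}(t,x)f(t,x,u)|\le K(1+|u|)$.

**(A3)** $|\ell(t,x,u)|+|\varphi(x)|\le K(1+|x|^2+|u|^2)$.

### A. Admissible Strategies

Under the reference measure $\mathbb P$, the state solves $dx=\sigma(t,x)\,dW$. Let $\{\mathbb F_t\}$ be the filtration of $x(0)$ and $W$. For a control process $u$ put
$$\mathcal E(u)=\int_0^T|u(t)|^2dt,\qquad b^u(t)=\sigma^{-1}(t,x(t))f(t,x(t),u(t)).$$
If $\mathcal E(u)<\infty$ almost surely, define
$$\Lambda^u=\exp\Big\{\int_0^T b^u\cdot dW-\frac12\int_0^T|b^u|^2dt\Big\}.$$
If also $\mathbb E\Lambda^u=1$, then $d\mathbb P^u=\Lambda^u d\mathbb P$ is a probability measure equivalent to $\mathbb P$. Under it, $W^u=W-\int b^u dt$ is a Brownian motion and (1) holds.

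**Definition 1 (Information structures and values).** Station $i$ has *perfect recall* if $u^i$ may be any process that is progressively measurable for a given subfiltration of $\{\mathbb F_t\}$. It is *memoryless*, with sensor $h^i$, if
$$u^i(t)=v^i(t,h^i(x(t)))$$
for a Borel function $v^i$.

Fix the information structure. For $2\le p<\infty$, let $\mathbb U_p$ be the set of strategies with
$$\mathcal E(u)<\infty\ \ \mathbb P\text{-a.s.},\qquad \mathbb E\Lambda^u=1,\qquad \mathbb E^u\int_0^T|u(t)|^pdt<\infty .$$
Let $\mathbb U_\infty$ be the set of bounded strategies, and put $V_p=\inf_{\mathbb U_p}J$ for $2\le p\le\infty$.

Clearly $V_p$ is nondecreasing in $p$. The class $\mathbb U_2$ is that of [1, Theorem 1]. The value $V_\infty$ is the limit of the values obtained as compact action sets exhaust the action spaces.

Perfect recall covers the first two structures of [1, Definition 1]. The third is the memoryless structure in which $h^i$ is a coordinate projection. We also allow other sensors.

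### B. Approximation by Bounded Strategies

**Lemma 1 (Convergence of pay-offs).** Suppose Assumptions 1 hold. Let $u,u_n\in\mathbb U_2$ satisfy $|u_n|\le|u|$, and suppose that for almost every $(t,\omega)$ we have $u_n(t)=u(t)$ for all large $n$.

**(1)** $\Lambda^{u_n}\to\Lambda^u$ in $L^1(\mathbb P)$.

**(2)** If $\mathbb E^{u_n}\mathcal E(u_n)\to\mathbb E^u\mathcal E(u)$, then $J(u_n)\to J(u)$.

*Proof.* Let $\mathcal J(u)$ be the random variable inside the expectation in (2). Dominated convergence along each path gives, almost surely,
$$\int_0^T|b^{u_n}-b^u|^2dt\to0,\qquad \mathcal E(u_n)\to\mathcal E(u),\qquad \mathcal J(u_n)\to\mathcal J(u).$$
Thus $\Lambda^{u_n}\to\Lambda^u$ in probability, and Scheffé's lemma proves **(1)**.

For **(2)**, the state equation gives
$$|\mathcal J(u_n)|\le C\big(1+|x(0)|^2+\mathcal E(u_n)+M_n^2\big),\qquad M_n=\sup_t\Big|\int_0^t\sigma\,dW^{u_n}\Big|.$$
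The nonnegative sequences $\Lambda^{u_n}(1+|x(0)|^2)$ and $\Lambda^{u_n}\mathcal E(u_n)$ converge in probability, and their means converge to the means of the limits. They are therefore uniformly integrable.

For any event $G$,
$$\mathbb E[\Lambda^{u_n}M_n^2;G]\le(\mathbb E^{u_n}M_n^4)^{1/2}\,(\mathbb E[\Lambda^{u_n};G])^{1/2}.$$
The first factor is bounded because $\sigma$ is bounded. Hence $\Lambda^{u_n}\mathcal J(u_n)$ is uniformly integrable, and **(2)** follows. ∎

By the *truncation* of $u$ at level $n$ we mean the strategy with components $u^i1_{\{|u^i|\le n\}}$. It has the same information structure as $u$.

**Theorem 1 (No gap with perfect recall).** Suppose Assumptions 1 hold and all stations have perfect recall. Then $V_2=V_\infty$.

*Proof.* Let $u\in\mathbb U_2$. Define $u_n$ by letting station $i$ switch to the action $0$ once $\int_0^t|u^i|^2ds$ reaches $n$. Perfect recall makes this possible. Since $\mathcal E(u_n)\le Nn$, Novikov's criterion gives $u_n\in\mathbb U_2$.

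Let $\Omega_n$ be the event that no station switches. On $\Omega_n$ the two strategies and their densities coincide. Therefore
$$\mathbb P^{u_n}(\Omega_n^c)=\mathbb P^u(\Omega_n^c)\le\mathbb P^u(\mathcal E(u)\ge n),$$
and
$$\big|\mathbb E^{u_n}\mathcal E(u_n)-\mathbb E^u[\mathcal E(u);\Omega_n]\big|\le Nn\,\mathbb P^u(\mathcal E(u)\ge n)\to0.$$
Lemma 1 gives $J(u_n)\to J(u)$.

It remains to approximate a strategy whose energy is bounded by a constant. For its truncations, the hypothesis of Lemma 1**(2)** follows from Lemma 1**(1)** and bounded convergence. ∎

**Theorem 2 (No gap at the fourth moment).** Suppose Assumptions 1 hold, with any of the information structures of Definition 1. If $u\in\mathbb U_4$ and $u_n$ are its truncations, then $J(u_n)\to J(u)$. Consequently $V_4=V_\infty$.

*Proof.* The squared Hellinger distance is at most the relative entropy. Hence
$$\mathbb E\big(\sqrt{\Lambda^{u_n}}-\sqrt{\Lambda^u}\big)^2\le\frac12\,\mathbb E^u\!\int_0^T|b^u-b^{u_n}|^2dt\le C\,\mathbb E^u\!\int_0^T|u|^21_{\{|u|>n\}}dt=o(n^{-2}).$$
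Since $\mathcal E(u_n)\le NTn^2$, the triangle inequality in $L^2(\mathbb P)$ gives
$$\Big|\big(\mathbb E^{u_n}\mathcal E(u_n)\big)^{1/2}-\big(\mathbb E^{u}\mathcal E(u_n)\big)^{1/2}\Big|\le\sqrt{NT}\,n\cdot o(n^{-1})\to0 .$$
Also $\mathbb E^u\mathcal E(u_n)\to\mathbb E^u\mathcal E(u)$ by monotone convergence. Lemma 1 completes the proof. ∎

## III. A Team with a Lavrentiev Gap

### A. The System and the Main Theorem

There are two stations with scalar actions, the state lies in $\mathbb R^2$, and $T=1$, $\sigma=I$, $\varphi=0$. From now on, subscripts denote coordinates.

Fix $\gamma\in\{1,2\}$ and $2\le p<\gamma+2$. Choose $a\ge2/3$ with $p<2a+1<\gamma+2$, and put
$$\beta=2a-1<\gamma .$$
Fix two smooth functions $\chi,\theta:\mathbb R\to[0,1]$. The function $\chi$ equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. The function $\theta$ is even, equals $0$ on $[-\frac12,\frac12]$, and equals $1$ outside $(-1,1)$.

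The actuator is
$$F(t,y,v)=A(t,y)\,\frac{\theta(yv)}{y},\qquad A(t,y)=3-(3-a)\,\theta\Big(\frac{y}{\delta(t)}\Big),\qquad \delta(t)=e^{-1/t^4},$$
where $F(t,0,v)=0$ and $A(0,y)=a$.

Near a point with $y=0$, the function $F$ vanishes identically. Near a point with $t=0$ and $y\ne0$, we have $A\equiv a$. Thus $F$ is $C^\infty$. Its derivative in $v$ is bounded, and
$$|F|\le6|v|,\qquad 0\le yF\le3,\qquad yF\le a\ \text{ if }|y|\ge\delta(t).\tag{3}$$
The actuator pushes away from $y=0$ with a force that saturates. The action $v=1/|y|$ produces the maximal force $A(t,y)/y$.

The initial state is $(1,5)$ or $(-1,-5)$, with equal probabilities. The drift and running cost are
$$\begin{aligned}
f_1&=\chi(|x_2|-4)\,F(t,x_1,u_1),\\
f_2&=\sum_{\varsigma=\pm1}\varsigma\,\chi(\varsigma x_1)\,\chi(\varsigma x_2-4)\,F(t,\varsigma x_2-4,u_2),\\
\ell&=u_1^2+u_2^2+\kappa\big(1-\chi(|x_2|-3)\big),\qquad \kappa>0 .
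\end{aligned}\tag{4}$$
Both stations are memoryless, with observations
$$z_1=\psi(x_2)\,x_1,\qquad z_2=x_2.\tag{5}$$

- If $\gamma=1$, take $\psi\equiv1$. Each station then observes its own coordinate.
- If $\gamma=2$, take $\psi$ smooth and even, with $\psi(s)=1$ for $|s|\ge3$ and $\psi(s)=e^{-1/|s|}$ for $0<|s|\le1$.

Assumptions 1 hold. On any compact convex action sets, the system also satisfies [1, Assumptions 3].

**Theorem 3 (Lavrentiev gap).** For the team (4), (5) there is a constant $C_0$, independent of $\kappa$, with the following property. For every $L>0$ there is $\kappa>0$ such that
$$V_p\le C_0,\qquad V_4=V_\infty\ge L .$$

We first describe the mechanism. The stations try to keep the state in
$$\{x_1>0,\ x_2>4\}\cup\{x_1<0,\ x_2<-4\}.$$
Because the actuator saturates, a barrier at $x_1=0$ that is built only down to distance $\delta$ leaks with probability of order at least $\delta^\beta$.

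A path that has leaked can enter the strip $|x_2|<3$, where both actuators are disconnected. There, station 1 still receives readings near $0$. It cannot distinguish them from true alarms, and it spends energy of order $\delta^{-\gamma}$.

Since $\beta<\gamma$, a barrier at one time is affordable only if there was a finer barrier at an earlier time. A bounded strategy must break this chain somewhere.

Below, $t_k=1/k$. Constants $C$ do not depend on the strategy, on $k$, or on $\kappa$.

### B. An Inexpensive Unbounded Strategy

**Lemma 2 (Upper bound).** For every $\kappa$ there is $u\in\mathbb U_p$ with $J(u)\le C_0$. It is bounded on $[t,1]$ for each $t>0$.

*Proof.* Let $R$ solve
$$dR=\frac{A(t,R)}{R}\,dt+dB,\qquad R(0)=1.$$
Since $A\ge a$, the process $R$ dominates a Bessel process of dimension $2a+1>2$ started at $1$. The moments of order $-p$ of this Bessel process are bounded on $[0,1]$, because $p<2a+1$; this follows from its transition density [12, Chapter XI]. Therefore $R$ stays positive and
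$$\mathbb E\int_0^1R^{-p}dt\le C.\tag{6}$$

We next claim that there are finite constants $C_k$ such that
$$\mathbb P\Big(\min_{[t_{k+1},t_k]}R\le r\Big)\le C_kr^4,\qquad r>0.\tag{7}$$
For $t\in[t_{k+2},t_k]$ write $s=t-t_{k+2}$. The drift of $s^3R^{-4}$ is
$$3s^2R^{-4}+(10-4A)s^3R^{-6}.$$
If $R\le\delta(t_{k+2})/2$, then $A=3$ and the drift equals $3w^2-2w^3\le1$, where $w=s/R^2$. Otherwise it is bounded by a constant depending on $k$.

Thus $s^3R^{-4}$ is nonnegative, starts at zero, and has drift bounded above. The maximal inequality for supermartingales gives (7).

Choose a decreasing sequence $0<r_k\le\frac12$ with
$$\sum_kC_kr_k^{4-p}\le(1+\kappa)^{-1}.$$
Let $r(t)=r_k$ on $[t_{k+1},t_k)$, with $r(0)=0$ and $r(1)=r_1$. Define
$$v(t,y)=|y|^{-1}1_{\{|y|>r(t)\}},\qquad u_1=v(t,z_1),\qquad u_2=v(t,|z_2|-4).$$

Put $Y_1=|x_1|$ and $Y_2=|x_2|-4$. Let $\tau_0>0$ be the first time that $\min(Y_1,Y_2)\le\frac12$, or $1$ if there is no such time. Then $|u_i|\le2$ before $\tau_0$, and $|u_i|\le1/r(\tau_0)$ afterwards. Hence $\mathcal E(u)<\infty$. Applying Novikov's criterion up to $\tau_0$, and then conditionally on $\mathbb F_{\tau_0}$, gives $\mathbb E\Lambda^u=1$.

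Let $\tau$ be the first time that $\min(Y_1,Y_2)\le r(t)$. Until $\tau$, each $Y_i$ solves the equation of $R$ under $\mathbb P^u$, we have $u_i=1/Y_i$, and the penalty in $\ell$ is zero.

By (7), the event $\{t_{k+1}\le\tau<t_k\}$ has probability at most $2C_kr_k^4$. On this event $|u_i|\le1/r_k$ after $\tau$. Together with (6), this gives
$$\mathbb E^u\int_0^1|u|^pdt\le C+C\sum_kC_kr_k^{4-p}\le C,\qquad \kappa\,\mathbb P^u(\tau<1)\le2 .$$
Since $p\ge2$, the lemma follows. ∎

### C. Lower Bound on the Pay-off

Consider any $u\in\mathbb U_2$, and write $u_1=v(t,z_1)$. Define
$$\eta_k=\frac{t_k-t_{k+1}}8,\qquad I_k=[t_{k+1},\,t_{k+1}+2\eta_k],\qquad \delta_k=\delta(t_k)=e^{-k^4}.$$
Note that $\eta_k$ has order $k^{-2}$, and that $I_k$ precedes $I_{k-1}$. The strength of the barrier at stage $k$ is measured by
$$e_k=\frac{\delta_k}{\eta_k}\int_{I_k}\int_{|y|<2\delta_k}v(t,y)^2\,dy\,dt .$$
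Throughout this subsection $k\ge k_0$, where $k_0$ is a sufficiently large constant independent of $u$ and $\kappa$.

**Lemma 3 (Crossing).** Suppose $v$ is bounded and $e_k\le1$. Let $X$ solve
$$dX=F(t,X,v(t,X))\,dt+dB.\tag{8}$$
There is $\varsigma\in\{-1,1\}$ such that, if $X(0)=\varsigma$, then $X$ visits $-2\varsigma$ during $[t_{k+1},t_{k+1}+3\eta_k]$ with probability at least $e^{-Ck^3}\delta_k^\beta$.

*Proof.* See the Appendix. ∎

Let $D=[-3,3]\times[-1,1]$. Let $G_k$ be the event that $x$ visits $D$ during $[t_{k+1},t_{k+1}+4\eta_k]$.

**Lemma 4 (Leakage).** If $u\in\mathbb U_2$ and $e_k\le1$, then $\mathbb P^u(G_k)\ge e^{-Ck^3}\delta_k^\beta$.

*Proof.* Truncation does not increase $e_k$. By Lemma 1**(1)**, we may therefore assume that $u$ is bounded. Suppose the sign in Lemma 3 is $\varsigma=1$; the other case is its mirror image. Condition on $x(0)=(1,5)$, which has probability $\frac12$.

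A scalar equation with bounded Borel drift and unit diffusion coefficient has a pathwise unique strong solution [13]. Let $X$ be the solution of (8) driven by $W_1^u$. It is independent of $W_2^u$, and $x_1=X$ as long as $x_2\ge4$.

While $|x_2-5|\le\frac12$, (3) gives $|f_2|\le6$, whatever the action of station 2. Since $t_k$ is small, the condition $|W_2^u|\le\frac15$ keeps $x_2$ in this interval up to time $t_k$. This condition has probability bounded below and is independent of $X$.

Let $\zeta$ be the first time after $t_{k+1}$ at which $x_1=-2$. By Lemma 3, with probability at least $e^{-Ck^3}\delta_k^\beta$ we have
$$\zeta\le t_{k+1}+3\eta_k,\qquad |x_2(\zeta)-5|\le\tfrac12 .$$

Within distance $\frac12$ of the segment from $x(\zeta)$ to $(-2,0)$, we have $f_2=0$ and $|f_1|\le2$. Require the increment of $W^u$ to follow this segment at constant speed, during a time $\eta_k$, with error at most $\frac15$. The conditional probability of this event is at least $e^{-C/\eta_k}\ge e^{-Ck^2}$. The drift contributes at most $2\eta_k$ to the displacement, so on this event $x(\zeta+\eta_k)\in D$. ∎

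Define the value process
$$\Psi^u(t)=\mathbb E^u\Big\{\int_t^1\ell\,ds\ \Big|\ \mathbb F_t\Big\}.$$

**Lemma 5 (False alarms).** Let $u\in\mathbb U_2$, and let $\zeta$ be a stopping time. On the event that $\zeta\in[t_{k+1},t_{k+1}+4\eta_k]$ and $x(\zeta)\in D$,
$$\Psi^u(\zeta)\ge e^{-Ck^2}\big(\kappa+\delta_{k-1}^{-\gamma}\,e_{k-1}\big).$$

*Proof.* In the strip $|x_2|<3$ the drift vanishes, so $x$ is a Brownian motion until it leaves the strip. For $t\in I_{k-1}$ we have $4\eta_k\le t-\zeta\le1$. The transition density of Brownian motion killed on leaving the strip, from $D$ to $[-1,1]^2$ over such a time, is at least $e^{-Ck^2}$. Since $\ell\ge0$,
$$\Psi^u(\zeta)\ge e^{-Ck^2}\int_{I_{k-1}}\int_{[-1,1]^2}\big(\kappa+v(t,\psi(x_2)x_1)^2\big)\,dx\,dt .$$

Write $\delta=\delta_{k-1}$. If $\gamma=1$, restricting to $|x_1|<2\delta$ proves the claim.

If $\gamma=2$, restrict to those $x_2\in[-1,1]$ for which $2\delta\le\psi(x_2)\le4\delta$. This set has measure at least $1/(C\log^2(1/\delta))\ge1/(Ck^8)$. For each such $x_2$,
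$$\int_{-1}^1v(t,\psi(x_2)x_1)^2\,dx_1\ge\frac1{4\delta}\int_{|y|<2\delta}v(t,y)^2\,dy .$$
This supplies the additional factor $\delta^{-1}$. Powers of $k$ are absorbed in $e^{-Ck^2}$. ∎

*Proof of Theorem 3.* Lemma 2 gives $V_p\le C_0$, and Theorem 2 gives $V_4=V_\infty$.

Apply Lemma 5 at the first visit to $D$ after $t_{k+1}$, and combine it with Lemma 4. For every $u\in\mathbb U_2$ and $k\ge k_0$,
$$e_k\le1\quad\Longrightarrow\quad J(u)\ge e^{-Ck^3}\delta_k^\beta\big(\kappa+\delta_{k-1}^{-\gamma}e_{k-1}\big).\tag{9}$$
Since $\beta<\gamma$, there is $k_1\ge k_0$ such that, for all $k>k_1$,
$$e^{-Ck^3}\delta_k^\beta\delta_{k-1}^{-\gamma}=\exp\{\gamma(k-1)^4-\beta k^4-Ck^3\}\ge L .$$
Then choose $\kappa$ so that $\kappa e^{-Ck_1^3}\delta_{k_1}^\beta\ge L$.

Suppose $J(u)<L$. By (9) and the choice of $\kappa$, we have $e_{k_1}>1$. By (9) and the choice of $k_1$, the inequality $e_{k-1}>1$ implies $e_k>1$ for $k>k_1$. Hence
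$$J(u)<L\quad\Longrightarrow\quad e_k>1\ \text{ for all }k\ge k_1.\tag{10}$$
For a bounded strategy, however, $e_k\le8\delta_k^2\|v\|_\infty^2\to0$. Therefore $V_\infty\ge L$. ∎

### D. Value Processes of Nearly Optimal Strategies

In [1, Section III-B], $\Psi^u$ is identified with the adjoint process of the minimum principle. In [1, Theorem 3], this process belongs to $L^2(d\mathbb P\times dt)$.

**Corollary 1 (Loss of integrability).** Take $L>C_0$, and let $\kappa$ be as in Theorem 3. Every $u\in\mathbb U_2$ with $J(u)<L$ satisfies
$$\mathbb E^u\int_0^1|u|^4dt=\infty,\qquad \mathbb E\int_0^1\Psi^u(t)\,dt=\infty .$$

*Proof.* The first assertion follows from Theorem 2.

For the second, let $k>k_1$ and $t\in[t_{k+1},t_{k+1}+4\eta_k]$. Under $\mathbb P$ the state is a Brownian motion, so $\mathbb P(x(t)\in D)\ge e^{-Ck}$. Apply Lemma 5 with $\zeta=t$, and use (10) and the equivalence of $\mathbb P$ and $\mathbb P^u$. This gives
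$$\mathbb E\int_0^1\Psi^u(t)\,dt\ge e^{-Ck^2}\delta_{k-1}^{-\gamma}.$$
The right-hand side tends to infinity with $k$. ∎

**Remark 1.** Keep the system and the sensors, but allow the stations to remember their observations. Lemma 2 and Theorem 1 then give $V_\infty\le C_0$. Thus the gap is due to the absence of recall. The proof of Theorem 1 shows that each station needs to store only one number, the energy it has already spent.

## IV. Conclusions and Future Work

Under Assumptions 1, the finite-energy team problem of [1] is the limit of problems with compact action sets whenever the stations have perfect recall. For memoryless stations this can fail by an arbitrarily large factor. A fourth moment restores approximation, and no smaller moment does so for all smooth sensors. Corollary 1 shows that an extension of the minimum principle to memoryless finite-energy strategies cannot retain the integrability of the value process under the reference measure.

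Two questions remain open. First, when every sensor is a coordinate projection, our results place the critical exponent only in the interval $[3,4]$. Second, our construction uses saturation of the actuator, and we do not know whether a gap can occur when the drift is affine in the control.

## V. Appendix

**Proof of Lemma 3.** Write $\delta=\delta_k$, $\eta=\eta_k$ and $b(t,y)=F(t,y,v(t,y))$. All times at which $b$ is used are at most $t_k$. By (3), at these times,
$$yb\ge0,\qquad |b|\le\min(6|v|,\,3/|y|),\qquad yb\le a\ \text{ for }|y|\ge\delta.\tag{11}$$
Since $b$ is bounded, (8) defines a strong Markov process. For $s\in[t_{k+1},t_{k+1}+\eta]$, let $P_s^\varsigma$ be its law when $X(s)=\varsigma\eta$. Let $\Pi_\varsigma(s)$ be the probability, under this law, of visiting $-2\varsigma$ by time $s+2\eta$.

*Step 1: an auxiliary law.* Define $Q_s^\varsigma$ as follows. Start from $X(s)=\varsigma\eta$. Use the drift $(1-a)/X$ until the first time $\tau_1$ at which $|X|=\delta$. Then use zero drift until the first time $\tau_2$ at which $|X|\in\{0,2\delta\}$.

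Before $\tau_1$, the process $|X|$ is a Bessel process of dimension $3-2a\in(0,2)$. Such a process reaches zero in finite time [12, Chapter XI]. By scaling, $(\tau_2-s)/\eta^2$ is bounded in probability, uniformly in $k$. Also $X(\tau_2)=0$ with probability $\frac12$. Hence, for $k\ge k_0$, the event
$$H=\{\tau_2\le s+\eta,\ X(\tau_2)=0\}$$
satisfies $Q_s^\varsigma(H)\ge0.4$.

Put $S=\int_s^{\tau_1}X^{-2}dt$. Itô's formula for $\log|X|$ gives
$$\frac\beta2S=\log\frac\eta\delta+M_1,\tag{12}$$
where $M_1$ is the terminal value of a continuous local martingale with quadratic variation $S$. Stopping at deterministic times and using $|X|\ge\delta$, we obtain
$$E_{Q_s^\varsigma}M_1^2=E_{Q_s^\varsigma}S\le\frac2\beta\log\frac\eta\delta\le Ck^4.\tag{13}$$

*Step 2: the drift near the origin.* Put
$$\rho=\tau_2\wedge(s+\eta),\qquad S'=\int_{\tau_1\wedge\rho}^{\rho}b(t,X)^2dt.$$
Under $Q_s^\varsigma$, the expected occupation measure of $(t-s,X(t))$ over $[\tau_1\wedge\rho,\rho]$ does not depend on $s$. Its spatial marginal is bounded by the Green function of Brownian motion on $(0,2\delta)$ started at $\delta$, reflected when $\varsigma=-1$. This Green function is at most $\delta$.

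Integrating over $s$ therefore gives
$$\int_{t_{k+1}}^{t_{k+1}+\eta}\sum_{\varsigma}E_{Q_s^\varsigma}S'\,ds\le\delta\int_{I_k}\int_{|y|<2\delta}b^2\,dy\,dt\le36\,\eta\,e_k\le36\,\eta .$$
So there is a set of times $s$, of measure at least $\eta/2$, on which $E_{Q_s^\varsigma}S'\le72$ for both signs. Fix such an $s$.

*Step 3: change of measure.* Let $g$ be the drift under $Q_s^\varsigma$ minus $b$. Before $\tau_1$ we have $Xb\in[0,a]$. Since $a\ge2/3$, this implies $|g|\le\beta/|X|$. Consequently
$$\int_s^\rho g^2dt\le\beta^2S+S'.$$
On the $\sigma$-algebra at time $\rho$, Girsanov's theorem and (12) give
$$\log\frac{dQ_s^\varsigma}{dP_s^\varsigma}=M_2+\frac12\int_s^\rho g^2dt\le\beta\log\frac1\delta+\Big(M_2+\beta M_1+\frac12S'\Big).$$
Here $M_2$ is the stochastic integral of $g$ against the $Q_s^\varsigma$-Brownian motion.

By (13) and Step 2, the term in parentheses has $L^1(Q_s^\varsigma)$ norm at most $Ck^2$. Markov's inequality shows that it exceeds $10Ck^2$ with probability at most $0.1$. Thus, for every event $H'$ determined by time $\rho$,
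$$Q_s^\varsigma(H')\ge0.2\quad\Longrightarrow\quad P_s^\varsigma(H')\ge e^{-Ck^2}\delta^\beta.\tag{14}$$

*Step 4: choice of the side.* Let $\pi_\pm(t)$ be the probability that the solution of (8), started from $0$ at time $t$, visits $\pm2$ by time $t+\eta$. Since $yb\ge0$, Tanaka's formula shows that $|X|$ dominates a Brownian motion. Hence
$$\pi_+(t)+\pi_-(t)\ge2q,\qquad q=e^{-Ck^2}.$$
The event $H$ is therefore the union of the two events
$$H_\varsigma=H\cap\{\pi_{-\varsigma}(\tau_2)\ge q\},\qquad\varsigma=\pm1 .$$

The pair $(\tau_2,1_H)$ has the same law under $Q_s^{1}$ and $Q_s^{-1}$. It follows that $Q_s^\varsigma(H_\varsigma)\ge0.2$ for at least one sign. For this sign, (14) and the strong Markov property at $\tau_2$ give
$$\Pi_\varsigma(s)\ge e^{-Ck^2}\delta^\beta.\tag{15}$$
Hence there is a single sign $\varsigma$ for which (15) holds on a set $\Sigma\subset[t_{k+1},t_{k+1}+\eta]$ of measure at least $\eta/4$.

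*Step 5: reaching the starting level.* Let $X(0)=\varsigma$, and let $\tau$ be the first time at which $|X|=\eta$. For Brownian motion, $\tau$ has density
$$(1-\eta)(2\pi s^3)^{-1/2}e^{-(1-\eta)^2/(2s)},$$
which is at least $e^{-Ck}$ on $[t_{k+1},t_k]$. Thus $\{\tau\in\Sigma\}$ has Wiener probability at least $e^{-Ck}$.

Before $\tau$ we have $|b|\le3/\eta$. By Girsanov's theorem and the Cauchy–Schwarz inequality, the probability of the same event under (8) is at least
$$e^{-2Ck}\exp\{-9t_k/\eta^2\}\ge e^{-C'k^3}.$$
The strong Markov property at $\tau$, together with (15), proves the lemma. ∎

## References

[1] C. D. Charalambous, "Dynamic team theory of stochastic differential decision systems with decentralized noiseless feedback information structures via Girsanov's measure transformation," arXiv:1310.1488, 2013.

[2] H. S. Witsenhausen, "Equivalent stochastic control problems," *Math. Control Signals Systems*, vol. 1, pp. 3–11, 1988.

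[3] M. Lavrentieff, "Sur quelques problèmes du calcul des variations," *Ann. Mat. Pura Appl.*, vol. 4, pp. 7–28, 1927.

[4] B. Manià, "Sopra un esempio di Lavrentieff," *Boll. Un. Mat. Ital.*, vol. 13, pp. 147–153, 1934.

[5] J. M. Ball and V. J. Mizel, "One-dimensional variational problems whose minimizers do not satisfy the Euler–Lagrange equation," *Arch. Rational Mech. Anal.*, vol. 90, pp. 325–388, 1985.

[6] L. Esposito, F. Leonetti and G. Mingione, "Sharp regularity for functionals with $(p,q)$ growth," *J. Differential Equations*, vol. 204, pp. 5–55, 2004.

[7] M. Guerra and A. Sarychev, "Measuring singularity of generalized minimizers for control-affine problems," arXiv:0809.2363, 2008.

[8] A. C. Heinricher and V. J. Mizel, "A stochastic control problem with different value functions for singular and absolutely continuous control," in *Proc. 25th IEEE Conf. Decision and Control*, 1986.

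[9] N. Saldi, S. Yüksel and T. Linder, "Finite model approximations and asymptotic optimality of quantized policies in decentralized stochastic control," *IEEE Trans. Automat. Control*, vol. 62, 2017; arXiv:1511.04657.

[10] S. Pradhan and S. Yüksel, "Controlled diffusions under full, partial and decentralized information: Existence of optimal policies and discrete-time approximations," arXiv:2311.03254, 2023.

[11] Y. E. Demirci, S. Pradhan and S. Yüksel, "Near optimal finite model POMDP approximation of controlled diffusion with partial information," arXiv:2610.28377, 2026.

[12] D. Revuz and M. Yor, *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.

[13] A. K. Zvonkin, "A transformation of the phase space of a diffusion process that removes the drift," *Math. USSR-Sbornik*, vol. 22, pp. 129–149, 1974.
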